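\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\as}{\alpha_{\rm s}}
\newcommand{\tF}{\widetilde F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\Po}{\mathrm{Poisson}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exponential concentration of the number of solutions\\
of satisfiable random $k$-SAT formulas below the threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a random $k$-SAT formula $F$ on $n$ variables, with $Z(F)$ solutions. Fix $k\ge2$ and any clause density $\alpha>0$ strictly below the satisfiability threshold. We prove that, conditionally on $F$ being satisfiable, $(1/n)\log Z(F)$ differs from a constant $\phi_s(\alpha)$ by more than $\delta$ with probability at most $e^{-cn}$, where $c=c(k,\alpha,\delta)>0$ and $n$ is large. Abbe and Montanari proved convergence in probability, with no rate and outside a countable set of densities. The order $n$ of our exponent is optimal, and the conditioning is necessary. With the same probability, the estimate holds simultaneously for all satisfiable formulas that differ from $F$ in a sufficiently small linear number of clauses.

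The proof uses an adaptive form of the interpolation method, in which Hall's theorem keeps the interpolation from creating contradictions.
\end{abstract}

\section{Introduction and main results}

The satisfiability transition of random $k$-SAT is now well understood. Friedgut \cite{Fri} showed that it is sharp. Its location was shown to converge for $k=2$ in \cite{CR,Goe}, for large $k$ by Ding, Sly and Sun \cite{DSS}, and for every $k\ge3$ by Carenini \cite{Car}, with a second proof in \cite{OA1}. The value of the threshold $\as(k)$ is identified in \cite{Pan,AV}.

Statistical physics predicts much more than the threshold. The cavity method describes the set of solutions of a typical instance \cite{MPZ}, and it has been extended, non-rigorously, to instances of exponentially small probability \cite{Riv}.

This paper concerns the number $Z$ of solutions of a formula $F(n,\alpha)$ with $n$ variables and clause density $\alpha$. The closest earlier result is due to Abbe and Montanari \cite{AM}. They proved that $(1/n)\log Z$ converges in probability to a constant for all but countably many $\alpha<\alpha^*$. Here $\alpha^*$ is the supremum of the densities at which $\pp\{Z=0\}=O((\log n)^{-1-\e})$ for some $\e>0$. The recent bounds on the width of the transition \cite{Car,OA2} give $\alpha^*=\as$. This leaves the exceptional densities in place, and gives no bound on the probability of a deviation. The limit has been computed for $k=2$ \cite{ACH}, where a central limit theorem is also known \cite{CCM}, for $k\ge3$ up to the Gibbs uniqueness threshold \cite{CCG}, and for large $k$ up to the condensation threshold \cite{HLY}.

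We show that for every $k\ge2$, every $0<\alpha<\as(k)$ and every $\delta>0$, there is $c>0$ such that, for large $n$,
\begin{equation}\label{eq:main}
\pp\big\{2^{n(\phi_s(\alpha)-\delta)}\le Z(F(n,\alpha))\le 2^{n(\phi_s(\alpha)+\delta)}\ \big|\ Z(F(n,\alpha))\ge1\big\}\ \ge\ 1-e^{-cn}.
\end{equation}
To our knowledge, no exponential bound covering the whole satisfiable phase was available for any $k\ge3$. We also prove that the estimate survives when an adversary changes a small linear number of clauses, provided that the formula remains satisfiable.

The main difficulty lies in the lower tail. A bounded number of clauses can form a contradiction, so $\pp\{Z=0\}$ is only polynomially small (see \cite{SS} for the structure of these rare instances at low density). We must therefore bound the probability of $\{1\le Z<2^{nx}\}$. This event is not monotone, and is far less likely than $\{Z=0\}$. Sharp threshold theorems and variance bounds do not separate the two.

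Our starting point is the interpolation method of Guerra and Toninelli \cite{GT} and Franz and Leone \cite{FL}, in the form based on frozen variables due to Bayati, Gamarnik and Tetali \cite{BGT}. It compares $F(n,\alpha)$ with a disjoint union of formulas on blocks of bounded size. Sums over blocks concentrate exponentially, but a positive fraction of the blocks are unsatisfiable, so the direct comparison says nothing. We instead expose a coarse version of the formula, set aside its dense part, and move the other clauses into blocks one at a time, in an order that depends on what has happened so far. A variable is withdrawn as soon as it freezes. Hall's condition is maintained throughout, and ensures that every remaining clause can still be placed without a contradiction.

Several ingredients come from earlier work. Lemma \ref{lem:del} is the deletion estimate of OpenAI \cite{OA3}, which builds on \cite{Car} and was extended to all $k\ge3$ by Panchenko \cite{Pan}; we repeat their argument in a slightly more general form. Withdrawing endangered variables recalls Beck's approach to the local lemma \cite{Beck}. The closure in Lemma \ref{lem:skel} is of a kind used in proof complexity \cite{AR}. The use of matchings to satisfy sparse formulas \cite{AL}, and of tight sets to maintain a matching online \cite{FFP}, is classical.

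\section{Random $k$-SAT}

Throughout, $k$ is fixed and logarithms are in base $2$. We write w.h.p.\ for ``with probability tending to one'', and w.e.h.p.\ for ``with probability at least $1-e^{-cn}$, for some $c>0$ and all large $n$''. A variable is \emph{frozen} in a satisfiable formula if it has the same value in all solutions.

\begin{definition}
The formula $F(n,\alpha)$ contains each of the $2^k\binom nk$ clauses on $k$ distinct variables independently, with probability $p_n=\alpha n/(2^k\binom nk)$. A \emph{random $j$-clause} on a set of variables is a disjunction of $j$ independent uniform literals on that set, with repetitions allowed. The formula $\tF(n,\alpha)$ consists of $\Po(\alpha n)$ independent random $k$-clauses on $n$ variables.
\end{definition}

The first model is that of \cite{AM}; the second is used in the proofs. By \cite{CR,Goe,Car}, there is $\as=\as(k)\in(0,\infty)$ such that $F(n,\alpha)$ is w.h.p.\ satisfiable for $\alpha<\as$ and w.h.p.\ unsatisfiable for $\alpha>\as$. Moreover $\as(2)=1$.

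\begin{definition}
For $x\le1$, let $R_x(F)$ be the least number of clauses whose deletion from $F$ leaves at least $2^{nx}$ solutions. For $0<\alpha<\as$, set
\[
\phi_s(\alpha):=\sup\Big\{x\le 1:\ \liminf_{n\to\infty}\tfrac1n\,\E R_x(\tF(n,\alpha))=0\Big\}.
\]
\end{definition}

This function is non-increasing, and we check in Section \ref{sec:rem} that it is positive. Our main result is the following.

\begin{thm}\label{thm:main}
Let $k\ge2$, $0<\alpha<\as(k)$ and $\delta>0$. There is $c>0$ such that, for all large $n$,
\[
\pp\Big\{\Big|\frac1n\log Z(F(n,\alpha))-\phi_s(\alpha)\Big|>\delta\ \Big|\ Z(F(n,\alpha))\ge1\Big\}\le e^{-cn}.
\]
\end{thm}

In particular $\phi_s$ is the limit found in \cite{AM}, and their theorem holds with no exceptional density.

\begin{remark}
The empty formula has probability $e^{-(\alpha+o(1))n}$, and $\phi_s(\alpha)<1$ by the first moment bound. Hence, for small $\delta$, the exponent cannot be of larger order than $n$. The conditioning cannot be removed, since $\pp\{Z=0\}\ge p_n^{2^k}$. We do not determine how $c$ depends on $\delta$, and we make no claim for $\alpha\ge\as$.
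\end{remark}

\begin{remark}
Theorem \ref{thm:main} justifies the exchange of limits in the replica method, from both sides of zero. For $0<\alpha<\as$ and $Z=Z(F(n,\alpha))$,
\[
\lim_{t\to0}\ \limsup_{n\to\infty}\Big|\frac1{tn}\log\E[Z^t\mid Z\ge1]-\phi_s(\alpha)\Big|=0 .
\]
Indeed $2^{-|t|n}\le Z^t\le2^{|t|n}$ when $Z\ge1$, so an event of probability $e^{-cn}$ is negligible once $4^{|t|}<e^c$.
\end{remark}

The upper tail will follow quickly from the definition of $\phi_s$, and the case $k=2$ has a short separate proof. Most of the work goes into the next statement, proved in Section \ref{sec:low}.

\begin{thm}\label{thm:low}
Let $k\ge3$, $0<\alpha<\alpha'<\as$, $0<x<\phi_s(\alpha')$ and $\gamma>0$. There are $c,\zeta>0$ such that the following holds for all large $n$ and every fixed formula $\Xi$ involving at most $\zeta n$ of the variables. Let $\mathcal L$ be the event that $\Xi\wedge F_0$ is satisfiable for every subformula $F_0$ of $\tF(n,\alpha)$ with at most $\gamma n$ clauses. Then
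\[
\pp\big(\{Z(\tF(n,\alpha)\wedge\Xi)<2^{nx}\}\cap\mathcal L\big)\le e^{-cn}.
\]
\end{thm}

The proof needs only qualitative information about a single block. This is supplied by the following lemma, proved in Section \ref{sec:block}.

\begin{lemma}\label{lem:block}
Let $k\ge3$, $0<\alpha<\alpha'<\as$ and $0<x'<\phi_s(\alpha')$. There is $\beta\in(0,1/20]$ such that, for every $\theta>0$, the following holds for infinitely many $L$. With probability at least $1-\theta$, a formula on $L$ variables made of $\lfloor(\alpha+3\beta)L\rfloor$ random $k$-clauses and $\lfloor3\beta L\rfloor$ random $2$-clauses, all independent, has at least $2^{Lx'}$ solutions and at most $\theta L$ frozen variables.
\end{lemma}

Finally, the gap between $\alpha$ and $\alpha'$ is closed by the next lemma, proved in Section \ref{sec:end}.

\begin{lemma}\label{lem:cont}
For $k\ge3$, the function $\phi_s$ is continuous on $(0,\as)$.
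\end{lemma}

\section{A general family of perturbed formulas}

Theorem \ref{thm:main} extends to all satisfiable formulas near the random one.

\begin{definition}
An \emph{$\e$-perturbation} of a formula $F$ on $n$ variables is a formula on the same variables obtained by deleting at most $\e n$ clauses and adding at most $\e n$ arbitrary clauses, of arbitrary lengths.
\end{definition}

\begin{thm}\label{thm:pert}
Let $k\ge2$, $0<\alpha<\as(k)$ and $\delta>0$. There is $\e>0$ such that, w.e.h.p., every satisfiable $\e$-perturbation $F'$ of $F(n,\alpha)$ obeys
\[
\Big|\frac1n\log Z(F')-\phi_s(\alpha)\Big|\le\delta .
\]
\end{thm}

For example, let the added clauses have length one. Then, w.e.h.p., every assignment of at most $\e n$ variables that extends to one solution extends to at least $2^{n(\phi_s(\alpha)-\delta)}$ solutions. Theorems \ref{thm:pert} and \ref{thm:main} are proved in Section \ref{sec:end}.

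\section{Proofs}

\subsection{Interpolation and deletion: A reminder}\label{sec:rem}

We begin with three standard facts.

First, choose $\alpha_n=\alpha+O(1/n)$ so that each clause on $k$ distinct variables occurs $\Po(p_n/(1-p_n))$ times in $\tF(n,\alpha_n)$. With probability bounded away from zero, no clause is repeated and no clause repeats a variable. Given this event, the formula has the law of $F(n,\alpha)$. The likelihood ratio of $\tF(n,\alpha_n)$ with respect to $\tF(n,\alpha)$ has second moment $\exp(n(\alpha_n-\alpha)^2/\alpha)=O(1)$. By Cauchy--Schwarz, for every set $\mathcal E$ of formulas,
\begin{equation}\label{eq:transfer}
\pp\{F(n,\alpha)\in\mathcal E\}\le C\,\pp\{\tF(n,\alpha)\in\mathcal E\}^{1/2}.
\end{equation}

Second, adding a clause increases $R_x$ by $0$ or $1$. The bounded differences inequality and the Poisson tail bound give, for each $t>0$,
\begin{equation}\label{eq:R}
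|R_x(\tF(n,\alpha))-\E R_x(\tF(n,\alpha))|\le tn\qquad\text{w.e.h.p.}
\end{equation}
Thus $\E R_x=o(n)$ whenever $\pp\{R_x=0\}$ is bounded away from zero. For $\alpha<\as$, the formula $F(n,\alpha)$ is w.h.p.\ satisfiable and has linearly many unused variables. Together with \eqref{eq:transfer}, this shows that $\phi_s(\alpha)>0$.

Third, a formula is satisfiable if its clauses can be matched to distinct variables occurring in them. By Hall's theorem, an unsatisfiable formula with non-empty clauses therefore has $v+1$ clauses inside some set of $v\ge1$ variables. Suppose that, for $v\le v_0$, the number of clauses inside each set of $v$ variables is stochastically dominated by $\Po(v^2/(10n))$. Then the probability of such a set with $v\le v_0$ is at most
\begin{equation}\label{eq:hall}
\sum_{v\ge1}\binom nv\frac{(v^2/(10n))^{v+1}}{(v+1)!}\le\sum_{v\ge1}\frac vn\Big(\frac{e^2}{10}\Big)^v=O(1/n).
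\end{equation}

A \emph{partial assignment} is an element of $\{0,1,*\}^n$; a literal on a starred variable is never false. A clause \emph{kills} a partial assignment if all its literals are false. A formula kills a set $\cU$ if each element of $\cU$ is killed by some clause. For $\cU\neq\emptyset$, let $A(\cU)$ be the set of literals that are false under every element of $\cU$. A single clause $C$ kills $\cU$ exactly when $C\subseteq A(\cU)$. The following is the interpolation argument of \cite{BGT}.

\begin{lemma}\label{lem:comp}
Let $F_0,F_1$ be Poisson processes on a finite set of clauses, possibly including the empty clause, with intensities $\mu_0,\mu_1$. Suppose that $\mu_0\{C:C\subseteq A\}\le\mu_1\{C:C\subseteq A\}$ for every set $A$ of literals. Then $\pp\{F_0\text{ kills }\cU\}\le\pp\{F_1\text{ kills }\cU\}$ for every $\cU$. Moreover, for every fixed formula $H$ and $\lambda\in(0,1)$,
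\begin{equation}\label{eq:lap}
\E(1-\lambda)^{Z(H\wedge F_0)}\le\E(1-\lambda)^{Z(H\wedge F_1)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cU_t$ be the part of $\cU$ that survives a Poisson process of intensity $(1-t)\mu_0+t\mu_1$. Then
\[
\frac{d}{dt}\pp\{\cU_t=\emptyset\}=\E\big[(\mu_1-\mu_0)\{C:C\subseteq A(\cU_t)\};\ \cU_t\ne\emptyset\big]\ge0 .
\]
Let $\Omega_\lambda$ contain each point of $\{0,1\}^n$ independently with probability $\lambda$. For every fixed $F$,
\begin{equation}\label{eq:thin}
(1-\lambda)^{Z(F)}=\pp\{F\text{ kills }\Omega_\lambda\}.
\end{equation}
To get \eqref{eq:lap}, apply the first claim to the solutions of $H$ in $\Omega_\lambda$.
\end{proof}

We pass from such bounds to the lower tail by
\begin{equation}\label{eq:markov}
\pp\{Z<1/(2\lambda)\}\le2\,\E(1-\lambda)^Z.
\end{equation}

The next lemma and its proof follow \cite{OA3,Pan}, where $\cS$ is the set of all partial assignments.

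\begin{lemma}\label{lem:del}
Let $k\ge3$, and let $\cS\subseteq\{0,1,*\}^n$ be closed under replacing a star by $0$ or by $1$. Let random $k$-clauses arrive as a Poisson process of rate one. Let $T_r$ be the minimum of $\alpha n$ and the first time at which all elements of $\cS$ with at most $r$ stars are killed. Then $\E(T_r-T_0)\le Cn^{3/4}r^{1/4}$, where $C=C(k,\alpha)$.
\end{lemma}

\begin{proof}
Fix $r\ge1$ and a variable $v$. Let $\cU_t$ consist of the elements of $\cS$ that survive at time $t$ and have at most $r$ stars, one of them at $v$. Let $T^v$ be the time at which $\cU_t$ becomes empty, capped at $\alpha n$. These objects depend only on the clauses avoiding $v$. We claim that
\begin{equation}\label{eq:tail}
\pp\{T^v-T_{r-1}>t\}\le Ct^{-4/3}\qquad(0<t\le\alpha n).
\end{equation}

Put $\mu=k\alpha/2$. Let $q(\cU)$ be the probability that $\Po(\mu)$ random $(k-1)$-clauses on the variables other than $v$ kill $\cU$. Suppose that $T^v-t>T_{r-1}$. For each $b\in\{0,1\}$, the set obtained from $\cU_{T^v-t}$ by putting $v=b$ is then killed by those clauses, arriving before time $\alpha n$, that contain $v$ and only in the literal falsified by $b$. These two families of clauses are independent of each other and of the clauses avoiding $v$. In each family, the number of clauses containing $v$ once is Poisson with mean at most $\mu$, and a clause containing $v$ more than once is present with probability $O(1/n)$. Hence
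\begin{equation}\label{eq:square}
\pp\{T^v-T_{r-1}>t\}\le\E\big[(q(\cU_{T^v-t})+C/n)^2;\ T^v>t\big].
\end{equation}

For $u\in(0,1]$ put $m_u=\mu(2\mu/u)^{1/(k-1)}$, so that $\mu Q^{k-1}\le u/2+m_uQ^k$ for all $Q\ge0$. Apply Lemma \ref{lem:comp}, giving the empty clause intensity $u/2$. It shows that if $q(\cU)\ge u$, then $\Po(m_u)$ random $k$-clauses avoiding $v$ kill $\cU$ with probability at least $u/2$. Such clauses arrive at rate at least $1/2$ for large $n$. Start at the first time $\tau$ with $q(\cU_\tau)\ge u$, and consider consecutive intervals of length $2m_u$. This gives
\[
\pp\{T^v>t,\ q(\cU_{T^v-t})\ge u\}\le(1-u/2)^{\lfloor t/(2m_u)\rfloor}\le2\exp(-ctu^{3/2}),
\]
because $k/(k-1)\le3/2$. Integrating against $2u\,du$ and using \eqref{eq:square} proves \eqref{eq:tail}.

If $T_r>T_{r-1}$, a last survivor has exactly $r$ stars, so $T^v=T_r$ for at least $r$ variables $v$. Thus $\pp\{T_r-T_{r-1}>t\}\le C(n/r)t^{-4/3}$, and $\E(T_r-T_{r-1})\le C(n/r)^{3/4}$. Summing over $r$ finishes the proof.
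\end{proof}

\subsection{Proof of Lemma \ref{lem:block}}\label{sec:block}

Choose $\alpha<\alpha_0<\alpha_1<\alpha'$ and $x'<x_1<x_2<\phi_s(\alpha')$. We first show that, along some infinite sequence of values of $n$,
\begin{equation}\label{eq:subseq}
Z(\tF(n,\alpha_1))\ge2^{nx_1}\qquad\text{w.h.p.}
\end{equation}
By the definition of $\phi_s$, there is a sequence along which $R_{x_2}(\tF(n,\alpha'))\le r$ w.h.p., for some integer $r=o(n)$. Take $\lambda=n2^{-nx_2}$ and an independent set $\Omega_\lambda$ as above. W.h.p.\ it contains an assignment violating at most $r$ clauses of $\tF(n,\alpha')$.

Let $\cS$ consist of the partial assignments that differ from some point of $\Omega_\lambda$ in at most $r$ coordinates, a star counting as a difference. Apply Lemma \ref{lem:del} given $\Omega_\lambda$, with cap $\alpha'n$. Starring one variable in each violated clause shows that $T_r=\alpha'n$ w.h.p., and so $T_0>\alpha_1n$ w.h.p. In other words, $\tF(n,\alpha_1)$ has w.h.p.\ a solution within distance $r$ of $\Omega_\lambda$. For a fixed formula with fewer than $2^{nx_1}$ solutions, this has probability at most $\lambda2^{nx_1+o(n)}\to0$. This proves \eqref{eq:subseq}.

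We now make room for the $2$-clauses. Let $\rho>0$ be small, let $n$ run through the sequence above, and put $L=\lceil n/(1-\rho)\rceil$. On $L$ variables, let $H$ consist of $\Po(\rho L/3)$ random $2$-clauses. W.h.p.\ $H$ involves at most $\rho L$ variables. In that case, split the variables into $V_1$ and $V_2$, where $|V_1|=n$ and $V_2$ contains the variables of $H$. Note that $\rho L\le|V_2|\le2\rho L$.

For a set $A$ of literals, let $Q,Q_1,Q_2$ be the fractions of all literals, of those on $V_1$, and of those on $V_2$ that lie in $A$. Then $Q\le(n/L)Q_1+2\rho Q_2$, and convexity gives
\[
\alpha_0LQ^k\le\alpha_1nQ_1^k+C\rho^kLQ_2^k,\qquad C=C(k,\alpha_0,\alpha_1).
\]
So \eqref{eq:lap} holds, given $H$, with $F_0=\tF(L,\alpha_0)$ and with $F_1$ the union of a copy of $\tF(n,\alpha_1)$ on $V_1$ and a formula $H'$ of $\Po(C\rho^kL)$ random $k$-clauses on $V_2$.

The number of clauses of $H\wedge H'$ inside a fixed set of $v$ variables is dominated by a Poisson variable of mean $(\rho/3+C\rho^{k-2})v^2/L$. Since $k\ge3$, \eqref{eq:hall} shows that $H\wedge H'$ is w.h.p.\ satisfiable if $\rho$ is small. Hence $Z(H\wedge F_1)\ge2^{nx_1}$ w.h.p. Take $\rho$ so small that also $(1-\rho)x_1>x'$. Then \eqref{eq:lap} and \eqref{eq:markov}, with $\lambda=n2^{-nx_1}$, give $Z(H\wedge F_0)\ge2^{Lx'}$ w.h.p.

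Choose $\beta\le1/20$ with $\alpha+3\beta<\alpha_0$ and $3\beta<\rho/3$. By monotonicity, the formula in the lemma has w.h.p.\ at least $2^{Lx'}$ solutions, even after one more random $k$-clause is added. When there are more than $\theta L$ frozen variables, that clause removes all solutions with probability at least $(\theta/2)^k$. So w.h.p.\ there are at most $\theta L$ of them. \qed

\subsection{Proof of Theorem \ref{thm:low}}\label{sec:low}

The constants are chosen in the following order. Fix $x'\in(x,\phi_s(\alpha'))$ and take $\beta$ from Lemma \ref{lem:block}. Choose $\eta>0$ so small that
\begin{equation}\label{eq:eta}
a:=(1-\eta)^k\ge\tfrac12,\qquad \frac{\alpha+\beta}a<\alpha+2\beta,\qquad16k^3\alpha\eta\le\beta,\qquad(1-2\eta)x'>x .
\end{equation}
Put $\theta=\beta\eta/24$, take a large $L$ from Lemma \ref{lem:block}, and set $\kappa=\eta/(600(1+k\alpha L))$. Next let $M$ be a large multiple of $\lceil\beta L\rceil$, and put
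\[
K=LM,\qquad\Delta=2k\alpha K,\qquad N=\lfloor n/K\rfloor,\qquad S=K^{-4/\kappa}N,\qquad s=S/K^2 .
\]
Finally take a large integer $g$ and a small $\zeta>0$, and let $n\to\infty$. Note that $s$ is linear in $n$, and that $N/s$ grows only polynomially with $M$.

Divide the variables into $N$ \emph{groups} of size $K$ and one leftover group of smaller size, listing the variables of $\Xi$ first. Divide each full group into $M$ \emph{blocks} of size $L$. Each clause of $\tF=\tF(n,\alpha)$ has $k$ positions, which we call \emph{slots}. The \emph{skeleton} records the number of clauses and the group of each slot. Given the skeleton, the literals are independent and uniform on their groups. We view the skeleton as a bipartite multigraph on clauses and groups, with one edge for each slot.

\begin{lemma}\label{lem:skel}
W.e.h.p.\ the skeleton has at most $3\alpha n/2$ clauses and there is a set $\cX_0$ of groups with the following properties. Here the \emph{core} is the set of clauses with all their slots in $\cX_0$.
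\begin{enumerate}
\item[(a)] $\cX_0$ has at most $s$ groups and $\Delta s$ slots. It contains the leftover group and all variables of $\Xi$.
\item[(b)] Every group outside $\cX_0$ has at most $\Delta$ slots.
\item[(c)] Every set of $u\le S$ clauses outside the core meets at least $(k-1-\kappa)u$ groups outside $\cX_0$.
\item[(d)] Every cycle through at most $g$ clauses passes through a group of $\cX_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s_0=\kappa s/(16k)$. W.e.h.p.\ there are at most $3\alpha n/2$ clauses. Given this, a fixed set of $j$ groups has more than $\Delta j$ slots with probability at most $e^{-cKj}$, where $c=c(k,\alpha)>0$. For $j\ge s_0$ there are $e^{O(j\log K)}$ such sets. So, for $M$ large, w.e.h.p.\ every set of $j\ge s_0$ groups has at most $\Delta j$ slots. In particular, at most $s_0$ groups have more than $\Delta$ slots.

The maximum number of vertex-disjoint cycles through at most $g$ clauses has mean $O(1)$, and changes by at most one when a clause is added. So w.e.h.p.\ the clauses of a maximum family meet at most $s_0$ groups. Let $\cX_*$ consist of these groups, the groups with more than $\Delta$ slots, the leftover group, and the groups meeting $\Xi$. For small $\zeta$ we have $|\cX_*|\le4s_0$.

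Let $s/(2k)\le u\le2S$ and $v=\lfloor(k-1-\kappa/2)u\rfloor$. The expected number of sets of $u$ clauses meeting at most $v$ groups is at most
\[
\binom{N+1}{v}\frac{(\alpha n(v/N)^k)^u}{u!}\le\big[C(k,\alpha)\,K(u/N)^{\kappa/2}\big]^u\le2^{-u}.
\]
So w.e.h.p.\ there is no such set, for any $u$ in this range.

Write $\Gamma(U)$ for the set of groups met by a set $U$ of clauses, and start from $U=\emptyset$. As long as there is a set $U'$ of at most $S$ clauses, disjoint from $U$, that meets fewer than $(k-1-\kappa)|U'|$ groups outside $\cX_*\cup\Gamma(U)$, add it to $U$. At all times $|\Gamma(U)|\le4s_0+(k-1-\kappa)|U|$. If $|U|$ reached $s/(2k)$, then at the first such time we would have $|U|\le2S$ and $|\Gamma(U)|\le(k-1-\kappa/2)|U|$, which has been excluded. So the procedure stops with $|U|<s/(2k)$, and $\cX_0=\cX_*\cup\Gamma(U)$ satisfies (a)--(d).
\end{proof}

Choose $\cX_0$ as a function of the skeleton, and reveal the literals of the core. Let $\mathcal G$ be the event that the conclusion of Lemma \ref{lem:skel} holds and that $\Xi$ together with the core is satisfiable. Since $\Delta s\le\gamma n$, the event $\mathcal L\setminus\mathcal G$ has exponentially small probability. On $\mathcal G$ we run the process described next. Outside $\mathcal G$ it makes no steps.

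\paragraph{States and steps.}
A state consists of a formula $H$, a set of \emph{pending} clauses of the skeleton, and a label \emph{live} or \emph{dead} on each variable and on each slot of a pending clause. Initially $H$ is the conjunction of $\Xi$ and the core, all other clauses are pending, and the dead variables and slots are those of $\cX_0$.

To \emph{complete} a state, delete the dead slots, and fill each live slot with an independent uniform literal on the live variables of its group. With $\lambda=2^{-nx-1}$, define the following function of the state:
\[
\Phi=\E\,(1-\lambda)^{Z(H\,\wedge\,\text{completed pending clauses})}.
\]
Deleting literals can only decrease $Z$. Hence the initial value of $\Phi$ is at least the conditional expectation of $(1-\lambda)^{Z(\tF\wedge\Xi)}$ given the skeleton and the core.

A \emph{step of order $j$}, where $j\in\{1,2,k\}$, is applied to a pending clause and $j$ of its live slots. It has two parts.
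\begin{enumerate}
\item Choose one of the $j$ slots uniformly. Its group $G$ \emph{receives} the step. Let $\ell$ be the number of live variables in $G$, and $\ell_b$ the number in block $b$ of $G$. Choose $b$ with probability $\ell_b/\ell$, add to $H$ a random $j$-clause on the live variables of $b$, and discard the pending clause.
\item Declare dead a set $D$ of live variables of $G$, to be specified below. Given $D$, each live slot in $G$ dies independently with probability $|D|/\ell$.
\end{enumerate}

\begin{lemma}\label{lem:sub}
Neither part of a step decreases $\Phi$ in conditional expectation.
\end{lemma}

\begin{proof}
For the first part, use \eqref{eq:thin}. Condition on $\Omega_\lambda$ and on the completion of the other pending clauses. Let $\cU$ be the part of $\Omega_\lambda$ that survives these clauses and $H$; we may assume $\cU\ne\emptyset$. For a group or a block, let $Q$ denote the fraction of its live literals that lie in $A(\cU)$. If the $j$ slots lie in $G_1,\dots,G_j$, the completed clause kills $\cU$ with probability at most
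\[
\prod_{i=1}^jQ_{G_i}\le\frac1j\sum_{i=1}^jQ_{G_i}^j\le\frac1j\sum_{i=1}^j\sum_{b\subseteq G_i}\frac{\ell_b}{\ell(G_i)}\,Q_b^j .
\]
The right-hand side is the probability that the added clause kills $\cU$.

The second part amounts to revealing which slots of the completion fall in $D$, and deleting their literals. This can only decrease $Z$.
\end{proof}

\paragraph{Which variables die.}
For a formula $B$ on a block, let $W(B)$ be its set of frozen variables if $B$ has at least $2^{Lx'}$ solutions and at most $\eta L$ frozen variables. Otherwise let $W(B)$ be the whole block. Adding clauses can only enlarge $W(B)$.

Each block carries an auxiliary formula, its \emph{shadow}. Put $r=\lceil\beta L\rceil$. The shadow of the $i$-th block of a group starts with $(i\bmod r)$ random $2$-clauses, conditioned on $W=\emptyset$. This event has probability at least $1/2$. Indeed, the graph of these clauses has at most $\sum_{j\ge1}(2\beta)^j/(2j)\le1/18$ cycles on average, loops included; a forest of $2$-clauses freezes no variable; and there are enough solutions with probability at least $1-\theta$.

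Each full group also has two infinite lists, one of $k$-clauses and one of $2$-clauses. Every entry is a random clause on a uniformly chosen block of the group. All entries and initial shadows are independent. Let $B_b(u,v)$ be the initial shadow of block $b$, together with the entries that fall in $b$ among the first $u$ of the $k$-list and the first $v$ of the $2$-list. Put
\[
w(u,v)=\sum_b|W(B_b(u,v))|,\qquad
h(u,v)=\frac1M\sum_b\E_C\big[|W(B_b(u,v)\wedge C)|-|W(B_b(u,v))|\big],
\]
where $C$ is a random $2$-clause on $b$. Thus $h$ is the expected increase of $w$ caused by the next entry of the $2$-list. Call the pair $(u,v)$ \emph{admissible} if $u\le(\alpha+2\beta)K$ and $v\le\beta K$. Call it \emph{safe} if in addition $w(u,v)\le\eta K/2$ and $h(u,v)\le\eta$.

\begin{lemma}\label{lem:safe}
For a given group and large $M$, all admissible pairs are safe with probability at least $1-e^{-cM}$, where $c>0$ does not depend on $M$.
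\end{lemma}

\begin{proof}
Fix an admissible pair. Let $f(j)$ be the mean of $|W|$ for a formula on $L$ variables with $\mathrm{Bin}(u,1/M)$ random $k$-clauses and $j+\mathrm{Bin}(v,1/M)$ random $2$-clauses. For $j=r$, Chebyshev's inequality shows that one of these numbers exceeds the corresponding number in Lemma \ref{lem:block} with probability $O(1/L)\le\theta$, uniformly in $M$. Hence $f(r)\le3\theta L$.

Conditioning the initial shadow of a block at most doubles the mean of a non-negative function of that block. Each initial size $0,\dots,r-1$ occurs equally often, so
\[
\E\,h(u,v)\le\frac2r\sum_{j=0}^{r-1}\big(f(j+1)-f(j)\big)\le\frac{6\theta}\beta=\frac\eta4,\qquad\E\,w(u,v)\le2Mf(r)\le\frac{\eta K}4 .
\]
Both $h$ and $w/K$ are functions of $O(M)$ independent initial shadows and entries. Changing one of them affects at most two blocks, and so changes either function by at most $2L/M$. The bounded differences inequality and a union bound over $O(M^2)$ pairs complete the proof.
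\end{proof}

In a step of order $j\in\{2,k\}$, we generate the added clause by rejection sampling from the unread part of the $j$-list of $G$. An entry containing a dead variable is rejected. Any other entry, in block $b$, is accepted with probability
\begin{equation}\label{eq:acc}
a\,(K/\ell)(L/\ell_b)^{j-1}.
\end{equation}
The labels are not updated during this sampling. Every entry that is read joins the shadow of its block, whether accepted or not. The current shadows are thus $B_b(u,v)$, where $u$ and $v$ count the entries read so far. In a step of order one, the added clause is sampled directly.

The groups of $\cX_0$ are \emph{closed} from the start, and the others are initially \emph{open}. The receiving group becomes closed in two cases:
\begin{itemize}
\item the step has order $2$ or $k$, and some pair $(u,v)$ visited during it, the first and last included, is not safe;
\item the group has now received at least $\eta M/2$ steps of order one.
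\end{itemize}
If $G$ becomes closed, $D$ consists of all its live variables. Otherwise, $D$ consists of the live variables of the chosen block if $j=1$, and of the live variables in $\bigcup_bW(B_b(u,v))$ if $j\in\{2,k\}$.

These rules have the following consequences, by induction on the steps. A closed group has no live slot. An open group has $\ell\ge(1-\eta)K$, and each of its blocks has $\ell_b=0$ or $\ell_b\ge(1-\eta)L$. So \eqref{eq:acc} is at most one, each entry is accepted with overall probability exactly $a$, and the accepted clause has the law required in part 1.

Moreover, if a block has a live variable, then the clauses of $H$ in that block belong to its shadow. This shadow has at least $2^{Lx'}$ solutions and freezes no live variable. Adding one clause on live variables therefore leaves the block satisfiable. Since $H$ is a disjoint union of a formula on $\cX_0$ and formulas on blocks, at all times
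\begin{equation}\label{eq:count}
Z(H)\ge2^{\,x'\cdot\#\{\text{live variables}\}}\ge1 .
\end{equation}

It is convenient to draw two further sources of randomness in advance. Each clause gets a uniformly chosen \emph{designated} slot, which is the one used if the clause undergoes a step of order $k$. Each slot gets an independent uniform \emph{rank} in $\{1,\dots,K\}$, and a live slot dies when the number of dead variables in its group reaches its rank. Call a slot \emph{fragile} if its rank is at most $\eta K$. A dead slot is then either fragile or in a closed group.

Let $\cF_t$ be the history of the first $t$ steps, including the skeleton, the core and the initial shadows. It records which slots have died, but not the ranks, the unread entries or the unused designated slots. Given this history, the ranks of the live slots of $G$ are independent and uniform on the top $\ell$ values. So slots die as required in part 2.

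\paragraph{The order of the steps.}
For a set $J$ of pending clauses, let $\Lambda(J)$ be the set of groups containing a live slot of $J$. Call $J$ \emph{tight} if $1\le|J|\le S/2$ and $|\Lambda(J)|=|J|$. While pending clauses remain, we make the first available move in the following list, breaking ties by a fixed rule.
\begin{enumerate}
\item[(M1)] If there is a tight set $J$, match its clauses to the groups of $\Lambda(J)$ through live slots. Apply a step of order one to each clause and its matched slot.
\item[(M2)] If some pending clause has a dead slot, apply a step of order two to it.
\item[(M3)] Apply a step of order $k$ to a pending clause.
\end{enumerate}
A step changes labels only in the receiving group, so the steps within (M1) do not interfere with one another.

We divide the steps into \emph{rounds}. The initial round starts at time zero, and each move (M3) starts a new round. The process is \emph{aborted} if, after some move, the current round has more than $S/4$ steps, or more than $2s$ groups outside $\cX_0$ are closed.

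\begin{lemma}\label{lem:moves}
The following statements hold initially and after every move. Let $p$ be the number of steps in the current round, and $p_1$ the number of those of order one.
\begin{enumerate}
\item[(i)] We have $p\le S/2$. If $J$ is a possibly empty set of at most $S/2$ pending clauses with $|\Lambda(J)|\le|J|$, then $p_1+|J|\le2\kappa p+2$.
\item[(ii)] Every set $J$ of at most $S/2$ pending clauses has $|\Lambda(J)|\ge|J|$.
\item[(iii)] If the round is not the initial one and $p\le g$, then $p_1=0$.
\end{enumerate}
In particular, the prescribed move can always be made.
\end{lemma}

\begin{proof}
We use induction on the moves. By (ii) and Hall's theorem, the matching in (M1) exists. If no set is tight, (ii) shows that each pending clause has at least two live slots, as (M2) requires. Before a move we have $p\le S/4$, and by (i) a tight set has at most $2\kappa p+2\le S/4$ elements. So $p\le S/2$ after the move.

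When (M3) is made, no pending clause has a dead slot. Hence every dead slot of a pending clause lies in $\cX_0$ or in a group that has received a step in the current round. Let $P$ be the set of clauses discarded in this round. We count, in chronological order, the groups outside $\cX_0$ met by $P\cup J$. The clause of (M3) contributes at most $k$. A clause of (M2) has a dead slot, and so contributes at most $k-1$ new groups. A tight set contributes at most its cardinality, and so does $J$. With $q=p_1+|J|$ and $u=p+|J|\le S$, the total is at most
\begin{equation}\label{eq:groups}
(k-1)u-(k-2)q+1 .
\end{equation}
Since $k\ge3$, Lemma \ref{lem:skel}(c) gives $q\le\kappa u+1\le\kappa(p+q)+1$. This proves (i).

In a round other than the initial one, $P$ avoids $\cX_0$. If $p\le g$, then $P$ spans a forest by Lemma \ref{lem:skel}(d), and so meets at least $(k-1)p+1$ groups. Comparing with \eqref{eq:groups} for $J=\emptyset$ proves (iii).

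Initially, (ii) follows from Lemma \ref{lem:skel}(c). Before (M2) or (M3), every non-empty $J$ of size at most $S/2$ has $|\Lambda(J)|\ge|J|+1$, and the move affects only one group. So (ii) is preserved. Finally, suppose that $J'$ violates (ii) after (M1) has been applied to $J$. By (i), $|J|+|J'|\le p_1+|J'|\le2\kappa p+2\le S/2$. The move affected only the $|J|$ groups of $\Lambda(J)$. So before the move we had $|\Lambda(J\cup J')|<|J|+|J'|$, contrary to the induction hypothesis.
\end{proof}

\begin{lemma}\label{lem:abort}
W.e.h.p.\ the process is not aborted.
\end{lemma}

\begin{proof}
Probabilities here include the randomness of the skeleton. We identify two events that hold w.e.h.p., and then show that together they prevent the process from being aborted.

\emph{Few groups are exceptional.} The number of entries read in a step of order $j\in\{2,k\}$ is geometric with mean $1/a$, independently of the past and of the receiving group. Denote it by $\nu_{G,j,i}$ for the $i$-th such step received by $G$. Completing this array with fresh variables for the steps that never occur, we obtain an i.i.d.\ array. Call a full group $G$ \emph{exceptional} if one of the following holds.
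\begin{enumerate}
\item[(E1)] Some admissible pair is not safe for $G$.
\item[(E2)] More than $(\alpha+\beta)K$ clauses have their designated slot in $G$.
\item[(E3)] $\sum_{i\le(\alpha+\beta)K}\nu_{G,k,i}>(\alpha+2\beta)K$, or $\sum_{i\le\beta K/4}\nu_{G,2,i}>\beta K$.
\item[(E4)] More than $\beta K/8$ clauses meet $G$ and have a fragile slot.
\end{enumerate}
For each of these conditions, the probability that it holds for all groups in a fixed set $I$ is at most $e^{-cM|I|}$, with $c>0$ independent of $M$. For (E1)--(E3) this follows from independence between groups, Lemma \ref{lem:safe}, Chernoff bounds and \eqref{eq:eta}. For (E4), the number of clauses that meet $I$ and have a fragile slot would exceed $\beta K|I|/(8k)$. This number is Poisson with mean at most $k^2\alpha\eta K|I|\le\beta K|I|/(16k)$, so a Chernoff bound applies again.

Now take a union bound over the sets $I$ of size $\lceil s/4\rceil$. Since $N/s$ is polynomial in $M$, for large $M$ there are w.e.h.p.\ at most $s$ exceptional groups.

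\emph{Few slots die.} Let $Y_t$ be the number of slots that die in step $t$ if the receiving group stays open. Put $Y_t=0$ if that group becomes closed, or if the process has ended. Then $0\le Y_t\le\Delta$. Given $D$, the mean number of slots that die is at most $2\Delta|D|/K=4k\alpha|D|$.

Suppose that the group stays open. In a step of order one, $|D|\le L$. In a step of order two, $|D|$ is at most the increase of $w$, and every entry was read at a safe pair. An entry read at a safe pair increases $w$ by at most $\eta$ in conditional mean, and on average $1/a\le2$ entries are read. Therefore
\begin{equation}\label{eq:drift}
\E[Y_t\mid\cF_{t-1}]\le
\begin{cases}
4k\alpha L&\text{in a step of order one},\\
8k\alpha\eta\le1/4&\text{in a step of order two}.
\end{cases}
\end{equation}

Put $\xi_t=Y_t-\E[Y_t\mid\cF_{t-1}]$. Call an interval $I$ of integers in $[1,2\alpha n]$ \emph{heavy} if $|I|>g$ and $\sum_{t\in I}\xi_t\ge|I|/4$. Fix a family of disjoint intervals of total length greater than $s$. By Azuma's inequality, they are all heavy with probability at most $\exp(-s/(32\Delta^2))$. There are $\exp(O(n\log g/g))$ families of disjoint intervals longer than $g$. So, for $g$ large, w.e.h.p.\ every family of disjoint heavy intervals has total length at most $s$.

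\emph{Counting the closed groups.} Assume that both events hold. Run the process until it ends or is aborted, and let $X$ be the number of closed groups outside $\cX_0$ at that time. A move has at most $S/4$ steps, so $X\le2s+S/4$ in any case.

Consider a round with $p>g$ steps. Taking $g\ge2/\kappa$, Lemma \ref{lem:moves}(i) gives $p_1\le3\kappa p$. Let $y$ be the number of groups closed during the round, increased by $s$ if it is the initial round. Each step of order two discards a clause with a dead slot, so
\[
p\le1+p_1+\sum_tY_t+\Delta y ,
\]
where the sum is over the round. If the round is not a heavy interval, then \eqref{eq:drift} gives
\[
p\le1+\Delta+(1+4k\alpha L)p_1+p/2+\Delta y\le3p/4+\Delta y,
\]
by the choice of $\kappa$, and provided that $g\ge8(1+\Delta)$. Thus $p\le4\Delta y$. It follows that the total length $\Pi$ of the rounds longer than $g$ satisfies
\begin{equation}\label{eq:Pi}
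\Pi\le s+4\Delta(X+s)\le5\Delta(X+s).
\end{equation}

By Lemma \ref{lem:moves}(iii), there are at most $3\kappa\Pi+g$ steps of order one in all. The number of groups closed because of such steps is therefore at most
\[
\frac{2(3\kappa\Pi+g)}{\eta M}\le\frac{60\kappa k\alpha L}{\eta}(X+s)+g\le\frac{X+s}{10}+g .
\]

Next let $G$ be a non-exceptional group that was closed because of an unsafe pair. As (E1)--(E3) fail, $G$ received more than $\beta K/4$ steps of order two. As (E4) fails, more than $\beta K/8$ of the clauses discarded in these steps have no fragile slot. Each of these had a dead slot in a closed group and a live slot in $G$. So it has two slots in groups that are closed at the end.

At most $2X$ clauses outside the core have this last property. Otherwise $2X+1\le S$ of them would meet at most $X+(k-2)(2X+1)$ groups outside $\cX_0$, contrary to Lemma \ref{lem:skel}(c). Hence there are at most $16X/(\beta K)\le X/10$ such groups $G$.

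Altogether $X\le s+(X+s)/10+g+X/10$, so $X\le2s$ for large $n$. By \eqref{eq:Pi}, no round is longer than $\max(g,15\Delta s)$, which is at most $S/4$ for large $M$ and $n$. Neither condition for aborting is met.
\end{proof}

We can now finish the proof of Theorem \ref{thm:low}. Each step discards a clause, so on $\mathcal G$ the process stops within $3\alpha n/2$ steps. If it is not aborted, it ends with no pending clause and with at least $(1-\eta)K(N-3s)\ge(1-2\eta)n$ live variables. By \eqref{eq:count}, the final value of $\Phi$ is then at most $\exp(-\lambda2^{(1-2\eta)x'n})$. By Lemma \ref{lem:sub}, $\Phi$ is a submartingale with values in $[0,1]$. Applying \eqref{eq:markov} given the skeleton and the core, we get
\[
\pp\big(\{Z(\tF\wedge\Xi)<2^{nx}\}\cap\mathcal G\big)\le2\,\pp\{\text{aborted}\}+2\exp\big(-2^{((1-2\eta)x'-x)n-1}\big).
\]
This is exponentially small by Lemma \ref{lem:abort} and \eqref{eq:eta}, and so is $\pp(\mathcal L\setminus\mathcal G)$. None of the constants depends on $\Xi$. \qed

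\subsection{Proofs of Lemma \ref{lem:cont}, Theorem \ref{thm:pert} and Theorem \ref{thm:main}}\label{sec:end}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
A set of $v\le\gamma n$ variables contains a Poisson number of clauses of $\tF(n,\alpha)$, with mean at most $\alpha\gamma v^2/n$. By \eqref{eq:hall}, the event $\mathcal L$ holds w.h.p.\ when $\Xi$ is empty and $\gamma$ is small. Theorem \ref{thm:low} therefore gives
\begin{equation}\label{eq:alln}
Z(\tF(n,\alpha))\ge2^{nx}\quad\text{w.h.p.,\quad whenever }\alpha<\alpha'<\as\text{ and }0<x<\phi_s(\alpha').
\end{equation}

Put $t(\alpha)=\alpha^{-1/(k-1)}$. Let $\alpha,\alpha_1,\alpha_2\in(0,\as)$ and $\vartheta\in(0,1)$. We claim that
\begin{equation}\label{eq:conc}
t(\alpha)>\vartheta t(\alpha_1)+(1-\vartheta)t(\alpha_2)\quad\Longrightarrow\quad\phi_s(\alpha)\ge\vartheta\phi_s(\alpha_1)+(1-\vartheta)\phi_s(\alpha_2).
\end{equation}
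Choose $\bar\alpha_i<\alpha_i$ for which the hypothesis still holds, and $0<x_i<\phi_s(\alpha_i)$. Split the variables into parts of sizes $n_1=\lfloor\vartheta n\rfloor$ and $n_2=n-n_1$. For $Q_1,Q_2\ge0$ and large $n$, H\"older's inequality gives
\[
\alpha n\Big(\sum_i\frac{n_i}nQ_i\Big)^k\le\alpha\Big(\sum_i\frac{n_i}nt(\bar\alpha_i)\Big)^{k-1}\sum_i\bar\alpha_in_iQ_i^k\le\sum_i\bar\alpha_in_iQ_i^k .
\]
So Lemma \ref{lem:comp} compares $\tF(n,\alpha)$ with the disjoint union of $\tF(n_1,\bar\alpha_1)$ and $\tF(n_2,\bar\alpha_2)$. By \eqref{eq:alln}, this union has w.h.p.\ at least $y=2^{n_1x_1+n_2x_2}$ solutions. Taking $\lambda=n/y$ in \eqref{eq:lap} and \eqref{eq:markov}, we get $Z(\tF(n,\alpha))\ge y/(2n)$ w.h.p. Hence $\phi_s(\alpha)\ge\vartheta x_1+(1-\vartheta)x_2$, which proves \eqref{eq:conc}.

Now fix $0<\alpha_0<\alpha_2<\as$ and $\vartheta<1$. The hypothesis of \eqref{eq:conc} holds for all $\alpha_1<\alpha_0<\alpha$ close enough to $\alpha_0$. Thus $\phi_s(\alpha_0+)\ge\vartheta\phi_s(\alpha_0-)$. Let $\vartheta\to1$, and recall that $\phi_s$ is non-increasing.
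\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pert}]
By \eqref{eq:transfer}, it suffices to treat $\tF=\tF(n,\alpha)$. We use the following union bound. Suppose that, for each set $T$ of at most $2\e n$ literals, $\mathcal E_T$ is a set of formulas with $\pp\{\tF\in\mathcal E_T\}\le e^{-cn}$. The expected number of sets $D$ of $j$ clauses with $\tF\setminus D\in\mathcal E_T$ equals $\pp\{\tF\in\mathcal E_T\}(\alpha n)^j/j!$. Hence, if $\e$ is small in terms of $c$ and $\alpha$,
\begin{equation}\label{eq:union}
\pp\{\tF\setminus D\in\mathcal E_T\text{ for some }T\text{ and some }|D|\le\e n\}\le e^{-cn}\sum_{i\le2\e n}\binom{2n}i\sum_{j\le\e n}\frac{(\alpha n)^j}{j!}\le e^{-cn/2}.
\end{equation}

\emph{Upper bound.} Let $x=\phi_s(\alpha)+\delta$; we may assume that $x\le1$. By definition, $\liminf\E R_x/n>0$. By \eqref{eq:R}, for small $\e$ we have $R_x(\tF)>\e n$ w.e.h.p. On this event, every $\e$-perturbation has fewer than $2^{nx}$ solutions.

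\emph{Lower bound for $k\ge3$.} Let $x=\phi_s(\alpha)-\delta$; we may assume that $x>0$. By Lemma \ref{lem:cont}, $x<\phi_s(\alpha')$ for some $\alpha'\in(\alpha,\as)$. Let $\Xi_T$ be the conjunction of the literals in $T$, and put
\[
\mathcal E_T=\{F:\ 1\le Z(F\wedge\Xi_T)<2^{nx}\}.
\]
If $\tF\in\mathcal E_T$, then $\mathcal L$ holds for $\Xi_T$. So Theorem \ref{thm:low}, with $\gamma=1$, gives $\pp\{\tF\in\mathcal E_T\}\le e^{-cn}$ whenever $2\e\le\zeta$, and \eqref{eq:union} applies for small $\e$.

Let $F'$ be an $\e$-perturbation with a solution $\tau$, and let $D$ be the set of deleted clauses. Form $T$ by choosing, from each added clause, a literal that is true under $\tau$. Then $Z(F')\ge Z((\tF\setminus D)\wedge\Xi_T)\ge1$. Outside the event in \eqref{eq:union}, this forces $Z(F')\ge2^{nx}$.

\emph{Lower bound for $k=2$.} Here $\alpha<1$. Fix $\rho\in(0,1/2)$, and let $\mathsf h$ be the binary entropy function. The \emph{closure} of a set $T$ of literals in a formula is the smallest set containing $T$ that contains $l'$ whenever it contains $l$ and $\bar l\vee l'$ is a clause. Let $\mathcal E_T$ be the set of formulas in which this closure has more than $\rho n$ elements and no complementary pair.

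Explore the closure in $\tF$ one literal $l$ at a time, exposing the clauses that contain $\bar l$ and have not yet been exposed. Their numbers are dominated by independent $\Po(\alpha)$ variables. If the closure has no complementary pair, each newly found literal comes from a newly exposed clause. So $\mathcal E_T$ requires the first $\lfloor\rho n\rfloor$ of these numbers to sum to more than $\lfloor\rho n\rfloor-|T|$. If $2\e\le(1-\alpha)\rho/2$, this has probability at most $e^{-cn}$, with $c=c(\alpha,\rho)>0$. Thus \eqref{eq:union} applies for small $\e$.

Work outside the event in \eqref{eq:union}. Let $F',\tau,D$ be as before, and let $\sigma$ be an assignment violating at most $\e n$ clauses of $\tF$. Form $T$ by choosing a literal true under $\tau$ from each added clause, and from each clause of $\tF\setminus D$ that $\sigma$ violates. The closure of $T$ in $\tF\setminus D$ consists of literals true under $\tau$, and so has at most $\rho n$ elements. Making these literals true turns $\sigma$ into a solution of $F'$. Consequently, w.e.h.p., for all $x\le1$ and all satisfiable $\e$-perturbations $F'$,
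\begin{equation}\label{eq:two}
R_x(\tF)\le\e n\quad\Longrightarrow\quad Z(F')\ge2^{n(x-\mathsf h(\rho))}.
\end{equation}

We now use the main theorem of \cite{ACH}: for $\alpha<1$ and a formula with $\Po(\alpha n)$ independent uniform clauses on two distinct variables, $(1/n)\log Z$ converges in probability to a constant $\phi$. The proof of \eqref{eq:transfer} applies to that model too. So, for each $\delta'>0$, the event $|(1/n)\log Z(\tF)-\phi|\le\delta'$ has probability bounded away from zero. By \eqref{eq:R}, it follows that $\E R_x=o(n)$ for all $x<\phi$.

If instead $\phi+\mathsf h(\rho)<x\le1$, then \eqref{eq:two} with $F'=\tF$ shows that $\pp\{R_x>\e n\}$ is bounded away from zero. As $\rho$ is arbitrary, $\phi=\phi_s(\alpha)$. Finally, choose $\rho$ with $\mathsf h(\rho)\le\delta/2$, and take $x=\phi-\delta/2$. By \eqref{eq:R}, $R_x(\tF)\le\e n$ w.e.h.p., and \eqref{eq:two} gives the lower bound.
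\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:pert} with $F'=F(n,\alpha)$, and divide by $\pp\{Z(F(n,\alpha))\ge1\}$, which tends to one.
\end{proof}

\end{document}
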